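# Doubly Exponential Convergence to the Maximal Expected Log Return for a Fixed Number of Stocks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Cover's algorithm maximizes the expected log return $W(b)=E\ln b^tX$ of a portfolio of $m$ stocks by repeatedly evaluating the gradient $E(X/b^tX)$. For fixed $m$, its worst-case error after $n$ evaluations is of order $1/n$, while cutting-plane methods make the error exponentially small. We give a monotone algorithm whose error after $n\ge C_m$ evaluations of $W$ and its gradient is at most $\exp(-\exp(n/C_m))$. The constant $C_m$ depends only on $m$, and the only assumption on $X\geq 0$ is that the maximal expected log return is finite. We also show that no algorithm, even a randomized one, can guarantee an error below $\exp(-O(n3^n))$. Thus, for each fixed $m$, the worst-case number of evaluations needed for accuracy $\epsilon$ is of exact order $\ln\ln(1/\epsilon)$. Evaluations are exact and are the only cost counted. Both $C_m$ and the work between evaluations are exponential in $m$. A variant needs only $O(m^4\ln^2(m\ln(1/\epsilon)))$ evaluations.

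## I. Introduction

Consider $m\ge2$ stocks whose returns form a random vector $X=(X_1,\dots,X_m)^t\ge0$ with distribution $F$. For a portfolio $b$ in the simplex $B=\{b\ge0:\sum b_i=1\}$, write

$$W(b)=E\ln b^tX,\qquad \alpha(b)=E\frac{X}{b^tX},\qquad W^*=\max_{b\in B}W(b).\tag{1.1}$$

We call $F$ a *market* if $W^*$ is finite, that is, if $E|\ln\sum X_i|<\infty$. Nothing else is assumed. Returns may vanish or be unbounded, and stocks may be redundant. An *evaluation* at $b$ supplies $W(b)$ and $\alpha(b)$ exactly. We ask how many evaluations are needed to come within $\epsilon$ of $W^*$ in every market.

Cover [1] studied the iteration $b_i^{n+1}=b_i^n\alpha_i(b^n)$ with $b^0>0$. His main theorem says that $W(b^n)\uparrow W^*$, and that $b^n$ tends to the optimal portfolio $b^*$ when $X$ has full dimension. He also gave the stopping test [1, Theorem 4]

$$W^*-W(b)\le\max_i\ln\alpha_i(b),\qquad b\in B.\tag{1.2}$$

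Csiszár and Tusnády [2] proved convergence of the portfolios without the dimension hypothesis. From the uniform portfolio, the error is at most $(\ln m)/n$; see Iusem [3], Zhao [4], and, for general distributions, Chu and Li [5].

For small $\epsilon$, general convex programming does better. The center-of-gravity method of Levin [6] and Newman [7] needs $O(m\ln(1/\epsilon))$ evaluations in every market, and this order is optimal for general convex functions [8]. Interior-point bounds [9] also grow like $\ln(1/\epsilon)$. Newton's method is eventually faster at a nondegenerate optimum, but the onset of its fast convergence depends on $F$. We know of no earlier bound that is uniform in $F$ and grows more slowly than $\ln(1/\epsilon)$ for general $m$.

*Example:* Let $X=(1,\lambda)$ with probability one, where $\lambda<1$. From the uniform portfolio, Cover's iteration has error $\ln[(1+\lambda^n)/(1+\lambda^{n+1})]$. For $\lambda=1-1/n$, this is asymptotic to $1/((e+1)n)$. A uniform rate better than $1/n$ therefore requires a different algorithm.

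Next let $X=(0,1)$ with probability $p<1/2$, and let $X=(1,1/2)$ otherwise. Then $b_2^*=2p$, and the curvature of $W$ near the optimum changes appreciably whenever $b_2$ is doubled. So we should find the order of magnitude of $b_2^*$ before relying on a quadratic model. Only about $\ln(1/\epsilon)$ orders of magnitude matter, and bisection among them takes about $\ln\ln(1/\epsilon)$ steps.

*The Algorithm:* We extend this search to $m$ stocks. The details are in Section IV. The possible holdings are divided into cells of equal size on a logarithmic scale. Each round takes Newton steps in a small box around a central point of the remaining cells. Either a fixed fraction of the cells is discarded, or the optimum is near the box.

Two difficulties arise. First, the Hessian may be arbitrarily ill conditioned. We show that Newton's method is slow near at most $m$ levels of accuracy. Second, an accurate local solution in every round would square the factor $\ln\ln(1/\epsilon)$. We avoid this by showing that every nearly stationary point is close, in the Hessian norm, to the optimum of some face. The optima of smaller faces then supply starting points for all rounds.

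Several ingredients have earlier sources. Ye [10] combined bisection on a logarithmic scale with Newton's method to obtain $\ln\ln(1/\epsilon)$ bounds in one variable. Newton steps in boxes where the Hessian is nearly constant are used by Cohen, Madry, Tsipras, and Vladu [11]. Rapid passage between a bounded number of critical scales recalls Vavasis and Ye [12]. Cuts through a central point of a general measure or finite candidate set appear in Basu and Oertel [13] and in Chen, Li, and Yannakakis [14]. Our central point is a matrix scaling in the sense of Sinkhorn [15]. The use of one stationary point per face comes from Cover's proof. The lower bound adapts the interpolation idea used for root finding by Brent, Winograd, and Wolfe [16].

For $0<\epsilon\le1/3$, put $\Lambda=\ln(m\ln(1/\epsilon))$. We shall prove that, in every market,

$$O\big(m^4\Lambda\,\min\{3^m,\Lambda\}\big)\tag{1.3}$$

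evaluations produce a portfolio for which the right side of (1.2) is at most $\epsilon$. This yields portfolios $b^n$, computed from $n$ evaluations, such that $W(b^n)\uparrow W^*$ and

$$W^*-W(b^n)\le\exp(-\exp(n/C_m)),\qquad n\ge C_m.\tag{1.4}$$

Section V shows that the doubly exponential form of (1.4) is best possible. Constants in $O(\cdot)$ are absolute throughout.

*Remark:* These results count expectations, and treat computations on known quantities as exact and free. The algorithm keeps a list of $(O(m\ln(m/\epsilon)))^m$ cells. The improvement concerns fixed $m$ and small $\epsilon$, and we make no claim of running time polynomial in $m$.

## II. Local Convergence

Fix $0<\epsilon\le1/3$ and let $\tau=\epsilon/(4m)$. Thus $\tau\le1/(12m)\le1/24$. Since $W(\lambda b)=W(b)+\ln\lambda$ and $\alpha(\lambda b)=\alpha(b)/\lambda$, we may evaluate at any positive vector. We shall minimize

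$$G(b)=\sum_i b_i-W(b)-2\tau\sum_i\ln b_i=\sum_i b_i-\int\ln b^tx\,d\nu(x),\qquad b>0.$$

Here $\nu$ is $F$ plus a mass $2\tau$ at each unit vector $e_i$, so its total mass is less than 2. One evaluation gives the gradient $g$ of $G$, namely $g_i(b)=1-\alpha_i(b)-2\tau/b_i$.

For $b>0$ and $v\in R^m$, define

$$Y_b(v)=\frac{v^tx}{b^tx},\qquad |v|_b=\max_i\frac{|v_i|}{b_i},\qquad \|v\|_b^2=\int Y_b(v)^2\,d\nu .$$

Then $\|v\|_b^2=v^tH(b)v$, where $H$ is the Hessian of $G$. The definitions give

$$|Y_b(v)|\le|v|_b,\qquad 2\tau|v|_b^2\le\|v\|_b^2\le2|v|_b^2,\tag{2.1}$$

$$\|v\|_b\le\lambda\|v\|_c\quad\text{and}\quad|v|_b\le\lambda|v|_c,\qquad\text{if }0<c\le\lambda b,\tag{2.2}$$

$$(g(c)-g(b))^tu=\int Y_c(u)Y_b(c-b)\,d\nu=\int Y_b(u)Y_c(c-b)\,d\nu.\tag{2.3}$$

Since $y-\ln(1+y)\le y^2$ for $y\ge-1/2$, we also have

$$G(b+v)\le G(b)+g(b)^tv+\|v\|_b^2,\qquad\text{if }|v|_b\le1/2.\tag{2.4}$$

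We approximate the Hessian using $m+1$ evaluations. Let $h=\tau^4$, and let $A$ be the matrix with $j$th column $(g(w+hw_je_j)-g(w))/(hw_j)$. The functions $\pi_j=w_jx_j/w^tx$ are nonnegative and sum to one. By (2.3) and (2.1),

$$|u^t(H(w)-A)v|=\left|\int Y_w(u)\sum_j\frac{v_j}{w_j}\frac{h\pi_j^2}{1+h\pi_j}\,d\nu\right|\le\sqrt2\,h\,\|u\|_w|v|_w .$$

Hence $M(w)=(A+A^t)/2$ satisfies

$$|u^t(H(w)-M(w))v|\le\tau^3\|u\|_w\|v\|_w.\tag{2.5}$$

In particular, $M(w)$ is positive definite.

*Definition:* For $I\subseteq\{1,\dots,m\}$, the *face* $B_I$ is the set of $b>0$ with $b_i=\tau$ for $i\notin I$. For $q\in B_I$, the *box* $Q(q,\rho)$ is $\{b\in B_I:|b-q|_q\le\rho\}$. A *Newton step* in a box $Q$ replaces $w\in Q$ by

$$w^+=\arg\min_{b\in Q}\Big\{g(w)^t(b-w)+\tfrac12(b-w)^tM(w)(b-w)\Big\}.$$

**Theorem 1 (Convergence in a Box):** Let $\rho\le1/10$, and let $\hat b$ minimize $G$ over $Q=Q(q,\rho)$. For every $w\in Q$,

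$$\|w^+-\hat b\|_q\le\tfrac12\|w-\hat b\|_q,\qquad G(w^+)-G(\hat b)\le\|w-\hat b\|_q^2.\tag{2.6}$$

Moreover, there is $N=O(m\Lambda)$, depending only on $m$ and $\epsilon$, such that $N$ Newton steps from $q$ give a point $w$ with

$$\|w-\hat b\|_q\le\tau^3,\qquad G(w)-G(\hat b)\le\tau^6.\tag{2.7}$$

*Proof:* Put $v=\hat b-w$, $v^+=\hat b-w^+$, $a=\|v\|_q$, and $M=M(w)$. Optimality of $w^+$ gives $(g(w)+M(v-v^+))^tv^+\ge0$, or

$$-g(\hat b)^tv^++(v^+)^tMv^+\le(g(w)+Mv-g(\hat b))^tv^+.\tag{2.8}$$

The first term on the left is nonnegative by optimality of $\hat b$. Now $Y_w(v)-Y_{\hat b}(v)=Y_w(v)Y_{\hat b}(v)$. So, by (2.3) and (2.5), the right side is at most $\beta\|v^+\|_w$, where

$$\beta=\|Y_w(v)Y_{\hat b}(v)\|_{L^2(\nu)}+\tau^3\|v\|_w .$$

Since $w,\hat b\ge0.9q$ and $|v|_q\le1/5$,

$$\beta\le1.24\big(\|Y_q(v)^2\|_{L^2(\nu)}+\tau^3a\big)\le a/4 .$$

From (2.8) and (2.5), $\|v^+\|_w\le1.01\beta$ and $-g(\hat b)^tv^+\le1.01\beta^2$. As $w\le1.1q$, it follows that

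$$\|v^+\|_q\le2\big(\|Y_q(v)^2\|_{L^2(\nu)}+\tau^3a\big)\le a/2.\tag{2.9}$$

Applying (2.4) at $\hat b$ gives $G(w^+)-G(\hat b)\le1.01\beta^2+(a/1.8)^2\le a^2$. This proves (2.6).

For (2.7), let $\sigma_j^2$, with $\sigma_j>0$, be the eigenvalues of the matrix $(q_iH_{il}(q)q_l)_{i,l\in I}$. Suppose that $a>0$, that $1\le R\le\tau^{-3}$, and that no $\sigma_j$ lies in $(a/R,aR)$. Expand the vector $(v_i/q_i)_{i\in I}$, whose Euclidean length is at most $\sqrt m/5$, in eigenvectors. This splits $v$ into a part $v^{(1)}$ belonging to the $\sigma_j\ge aR$ and a remainder $v^{(2)}$, with

$$|v^{(1)}|_q\le\frac1R,\qquad\|v^{(2)}\|_q\le\frac{\sqrt m}{5}\,\frac aR .$$

Writing $Y_q(v)^2=Y_q(v)Y_q(v^{(1)})+Y_q(v)Y_q(v^{(2)})$, we find

$$\|Y_q(v)^2\|_{L^2(\nu)}\le\Big(1+\frac{\sqrt m}{25}\Big)\frac aR .$$

Thus (2.9) gives $\|v^+\|_q\le3ma/R$.

Let $e^{-t_n}$ be the error $\|w-\hat b\|_q$ after $n$ steps, and let $L=3\ln(1/\tau)$. By (2.1), $t_0\ge0$. Let $d_n$ be the distance from $t_n$ to the set $\{-\ln\sigma_j\}$, which has at most $m$ points. We have shown that

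$$t_{n+1}\ge t_n+\max\{\ln2,\ \min(d_n,L)-\ln3m\}.$$

We count the $n$ for which $t_n<L$.

- Those with $d_n<2\ln3m$ have $t_n$ in at most $m$ intervals of length $4\ln3m$. There are $O(m\ln m)$ of them.
- If $2\ln3m\le D<L$, those with $D\le d_n<2D$ have $t_n$ in at most $2m$ intervals of length $D$. Each is followed by an increase of at least $D/2$, so there are at most $6m$. It suffices to consider $O(\ln L)$ values of $D$.
- Those with $d_n\ge L$ are followed by an increase of at least $L/2$. There are at most two.

The total is $O(m\ln(mL))=O(m\Lambda)$. One further step gives both parts of (2.7), by (2.6). □

## III. Preliminary Lemmas

The function $G$ is strictly convex. Since $W(b)\le E\ln\sum X_i+\ln\max_ib_i$, it tends to infinity at the boundary of the positive orthant and at infinity. Hence it has a unique minimizer $z^I$ on each face $B_I$. For $i\in I$, the equation $g_i(z^I)=0$ reads

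$$z_i^I=z_i^I\alpha_i(z^I)+2\tau,\qquad\text{so that}\qquad2\tau\le z_i^I\le2.\tag{3.1}$$

*Definition:* For $s>0$, a point $b\in B_I$ with all coordinates at least $\tau$ is *$(I,s)$-stable* if

$$|g(b)^tv|\le s\|v\|_b+s^2|v|_b\qquad\text{for all }v\text{ supported on }I.$$

The first lemma places every such point near some $z^J$. Its constants do not involve the conditioning of the market.

**Lemma 1:** If $b$ is $(I,s)$-stable, then at least one of the following holds:

a) $|z^I-b|_b\le1/18$ and $\|z^I-b\|_b\le2s$;

b) $s^2\ge\tau/200$, and $\|z^J-b\|_b\le64^{|I|}s$ for some $J\subsetneq I$.

*Proof:* We use induction on $|I|$. If $I$ is empty, then $b=z^I$.

Suppose first that $\|v\|_b\ge20s|v|_b$ for all $v$ supported on $I$. Take $v=z^I-b$. Since $g(z^I)^tv=0$, identity (2.3) and stability give

$$\frac{\|v\|_b^2}{1+|v|_b}\le\int\frac{Y_b(v)^2}{1+Y_b(v)}\,d\nu=-g(b)^tv\le1.05\,s\|v\|_b .$$

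Thus $20s|v|_b\le\|v\|_b\le1.05s(1+|v|_b)$, and a) follows.

Otherwise some $v$ supported on $I$ has $|v|_b=1$ and $\|v\|_b<20s$. By (2.1), $s^2\ge\tau/200$. Choose the sign of $v$ so that $v_i=-b_i$ for some $i$. Let $c=b+\lambda v$, where $\lambda\in[0,1)$ is the largest number that keeps all coordinates at least $\tau$. Then $c_j=\tau$ for some $j\in I$, and

$$c\le2b,\qquad\|c-b\|_b\le20s .$$

For $u$ supported on $I'=I\setminus\{j\}$, (2.3) and (2.2) give

$$|g(c)^tu|\le s\|u\|_b+s^2|u|_b+\|u\|_c\|c-b\|_b\le22s\|u\|_c+2s^2|u|_c .$$

So $c$ is $(I',22s)$-stable. By induction, some $J\subseteq I'$ has $\|z^J-c\|_c\le64^{|I|-1}\cdot22s$. (If $I'$ is empty, this distance is zero.) Using (2.2) again,

$$\|z^J-b\|_b\le20s+44\cdot64^{|I|-1}s\le64^{|I|}s. \qquad\square$$

For the rest of this section, fix $I$ with $k=|I|\ge1$, and put $\theta=1/(240m)$. A *grid point* is a point $u\in B_I$ whose coordinates in $I$ are at most 2 and have the form $2\tau(1+\theta)^j$, $j=0,1,\dots$. Its *cell* is

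$$\{b\in B_I:\ u_i\le b_i\le(1+\theta)u_i\text{ for }i\in I\}.$$

There are at most $(1+2\theta^{-1}\ln(1/\tau))^m$ cells. By (3.1), one of them contains $z^I$.

**Lemma 2:** For every nonempty set $U$ of grid points there is a point $q\in B_I$, called a *center* of $U$, such that the function $Z(b)=k+\sum_{i\in I}b_i/q_i$ satisfies

$$\frac1{|U|}\sum_{u\in U}\frac1{Z(u)}=\frac1{2k},\qquad\sum_{u\in U}\frac{u-q}{Z(u)}=0.\tag{3.2}$$

In particular, $q_i\ge2\tau$ for $i\in I$.

*Proof:* Consider the convex function

$$\Phi(t)=\frac1{|U|}\sum_{u\in U}\ln\Big(k+\sum_{i\in I}u_ie^{-t_i}\Big)+\frac1{2k}\sum_{i\in I}t_i .$$

Up to an additive constant, it is at least $\frac12\max_i(-t_i)^++\frac1{2k}\sum_it_i^+$, where $t^+=\max(t,0)$. It therefore has a minimizer $t$. Put $q_i=e^{t_i}$ for $i\in I$.

Stationarity says that $u_i/(q_iZ(u))$ has average $1/(2k)$ for each $i\in I$. Summing over $i$ shows that $1-k/Z(u)$ has average $1/2$. This gives both identities. The second makes $q$ a convex combination of grid points. □

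Let $q$ be a center of $U$, and let $\hat b$ minimize $G$ over $Q=Q(q,1/30)$. Write

$$\hat g=g(\hat b),\qquad\gamma=\sum_{i\in I}q_i|\hat g_i|.\tag{3.3}$$

The quantities $\hat b$, $\hat g$, and $\gamma$ are used only in the analysis. For $w\in Q$, the algorithm uses the convex set

$$K(w)=\Big\{b\in B_I:\ g(w)^t(b-w)+\frac{(b-w)^tM(w)(b-w)}{2Z(b)}\le0\Big\},\tag{3.4}$$

which is determined by $m+1$ evaluations.

**Lemma 3:** For every $w\in Q$, the set $K(w)$ contains $z^I$. If in addition $\gamma>0$ and

$$G(w)-G(\hat b)\le\theta\gamma/8,\tag{3.5}$$

then at least $\theta|U|$ points of $U$ have cells disjoint from $K(w)$.

*Proof:* Every $b\in B_I$ satisfies $b\le Z(b)q\le\frac{30}{29}Z(b)w$. For $v=z^I-w$, (2.3) and (2.5) therefore give

$$-g(w)^tv=\int Y_w(v)^2\frac{w^tx}{(z^I)^tx}\,d\nu\ge\frac{29\,\|v\|_w^2}{30\,Z(z^I)}\ge\frac{v^tM(w)v}{2Z(z^I)} .$$

Thus $z^I\in K(w)$.

Now assume (3.5), and let $b\in K(w)$. Put $v=b-w$ and $\lambda=1/(4Z(b))$. Then $|\lambda v|_w\le1/2$. By (2.4), (2.5), and (3.4),

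$$G(w+\lambda v)-G(w)\le\lambda\Big(g(w)^tv+\frac{\|v\|_w^2}{4Z(b)}\Big)\le0 .$$

Convexity of $G$ now gives

$$(1-\lambda)\,\hat g^t(w-\hat b)+\lambda\,\hat g^t(b-\hat b)\le G(w+\lambda v)-G(\hat b)\le\theta\gamma/8 .$$

The point $\hat b$ minimizes the linear function $c\mapsto\hat g^tc$ over $Q$. Hence $\hat g^t(w-\hat b)\ge0$ and $\hat g^t(q-\hat b)=\gamma/30$. It follows that

$$\hat g^t(b-q)/\gamma+1/30\le\theta Z(b)/2.\tag{3.6}$$

For $u\in U$, define

$$\ell(u)=\frac{\hat g^t(u-q)/\gamma+1/30}{Z(u)} .$$

We always have $\ell(u)\le2$, because $|u-q|_q\le Z(u)$. If the cell of $u$ contains a point $b\in K(w)$, then $Z(b)\le2Z(u)$ and $|b-u|_q\le\theta Z(u)$. In that case (3.6) gives $\ell(u)\le2\theta$.

By (3.2), the average of $\ell$ over $U$ is $1/(60k)\ge4\theta$. So the fraction $p$ of cells that miss $K(w)$ satisfies $4\theta\le2p+2\theta$. □

## IV. Convergence of Algorithm

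The *search* on a nonempty set $I$ computes an approximation $y^I\in B_I$ to $z^I$ as follows.

1) Let $U$ be the set of all grid points of $B_I$.
2) Compute a center $q$ of $U$, and let $Q=Q(q,1/30)$.
3) Produce *trial points* in $Q$ by one of the two rules below.
4) Delete from $U$ each point whose cell misses $K(w)$ for some trial point $w$.
5) If at least a fraction $\theta$ of $U$ was deleted, return to 2). Otherwise take $N$ Newton steps from $q$ in the larger box $Q(q,1/10)$, call the result $y^I$, and stop.

*Cold rule:* There is one trial point, obtained by $N$ Newton steps in $Q$ from $q$. The search is run only for $I=\{1,\dots,m\}$.

*Warm rule:* There is one trial point for each $J\subsetneq I$. It is obtained by projecting $y^J$ onto $Q$ in the norm defined by $M(q)$, and then taking $7m+9$ Newton steps in $Q$. We set $y^\emptyset=(\tau,\dots,\tau)$ and run the search for all nonempty $I$ in order of increasing size.

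Under either rule, the output is $b=y/\sum y_i$, where $y=y^{\{1,\dots,m\}}$.

**Theorem 2 (Number of Evaluations):** For every market and every $0<\epsilon\le1/3$, the output satisfies

$$W^*-W(b)\le\max_i\ln\alpha_i(b)\le\epsilon.\tag{4.1}$$

The cold rule uses $O(m^4\Lambda^2)$ evaluations, and the warm rule uses $O(3^mm^4\Lambda)$. Only the values of $\alpha$ are used.

*Proof:* We first count the evaluations. We then show that each search succeeds, and finally verify (4.1).

*Part 1:* By Lemma 3, a cell containing $z^I$ is never deleted, so $U$ stays nonempty. Each round but the last multiplies $|U|$ by at most $1-\theta$. Initially $\ln|U|=O(m\Lambda)$. Hence a search has $O(m^2\Lambda)$ rounds.

A Newton step costs $m+1$ evaluations. Thus a cold round costs $O(m^2\Lambda)$, a warm round costs $O(2^{|I|}m^2)$, and the final steps in 5) cost $O(m^2\Lambda)$. Since $\sum_I2^{|I|}=3^m$, both counts follow.

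*Part 2:* We prove that every search returns a point with

$$|y^I-z^I|_{z^I}\le\tau^2.\tag{4.2}$$

Under the warm rule we may assume, by induction, that (4.2) holds for all $J\subsetneq I$.

Consider a round in which $z^I\notin Q(q,1/10)$. We claim that it is not the last. Define $\hat b$ and $\gamma$ as in (3.3). Then $\gamma>0$, since otherwise $\hat b=z^I$. All coordinates of $\hat b$ are at least $\tau$, by Lemma 2. For $v$ supported on $I$,

$$|\hat g^tv|\le\gamma|v|_q\le2\gamma|v|_{\hat b}.$$

So $\hat b$ is $(I,s)$-stable with $s=\sqrt{2\gamma}$. Alternative a) of Lemma 1 would give

$$|z^I-q|_q\le\frac1{30}+\frac{31}{30}\cdot\frac1{18}<\frac1{10},$$

which is excluded. Therefore

$$\gamma\ge\tau/400,\qquad\|z^J-\hat b\|_{\hat b}\le64^ms\quad\text{for some }J\subsetneq I.\tag{4.3}$$

Under the cold rule, (2.7) gives $G(w)-G(\hat b)\le\tau^6$ for the trial point $w$. Since $\tau^5\le1/(12m\cdot24^4)$ and $\gamma\ge\tau/400$, condition (3.5) holds.

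Under the warm rule, take $J$ from (4.3). The coordinates of $z^J$ are at most 2, and those of $q$ are at least $\tau$. So (4.2) for $J$ gives $|y^J-z^J|_q\le2\tau$. By (2.1) and $s^2\ge\tau/200$,

$$\|y^J-z^J\|_q\le3\tau\le9s .$$

With (4.3) and (2.2), this gives $\|y^J-\hat b\|_q\le2\cdot64^ms$. Projection onto $Q$ does not increase the $M(q)$-distance to $\hat b$. By (2.5), the projected point is thus within $3\cdot64^ms$ of $\hat b$ in the norm $\|\cdot\|_q$. After $7m+9$ Newton steps, (2.6) yields

$$G(w)-G(\hat b)\le\big(3\cdot64^m\,2^{-7m-8}s\big)^2=18\cdot4^{-m-8}\gamma\le\frac{\gamma}{1920m}=\frac{\theta\gamma}8 .$$

Under either rule, then, some trial point satisfies (3.5). By Lemma 3, at least a fraction $\theta$ of $U$ is deleted. This proves the claim.

In the last round, therefore, $z^I$ lies in $Q(q,1/10)$ and minimizes $G$ there. Theorem 1 gives $\|y^I-z^I\|_q\le\tau^3$. By (2.1) and (2.2),

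$$|y^I-z^I|_{z^I}\le\frac{\tau^3}{0.9\sqrt{2\tau}}\le\tau^2 .$$

*Part 3:* Let $z=z^{\{1,\dots,m\}}$. By (3.1), $\alpha_i(z)\le1$ for all $i$, and $\sum z_i=1+2m\tau$. By (4.2), $(1-\tau^2)z\le y\le(1+\tau^2)z$. Hence

$$\alpha_i(b)=\Big(\sum_jy_j\Big)\alpha_i(y)\le(1+2m\tau)\frac{1+\tau^2}{1-\tau^2}\le e^{4m\tau}=e^\epsilon .$$

Now (4.1) follows from (1.2). □

We can now state the counterpart of Cover's convergence theorem.

**Theorem 3 (Convergence):** For each $m\ge2$, there are a constant $C_m=O(3^mm^4\ln m)$ and a deterministic algorithm with the following properties. In every market, the portfolio $b^n$ held after $n$ evaluations satisfies $W(b^n)\uparrow W^*$ and

$$W^*-W(b^n)\le\exp(-\exp(n/C_m)),\qquad n\ge C_m.\tag{4.4}$$

If $X$ has full dimension, so that the least eigenvalue $\lambda$ of $E[XX^t/(\sum X_i)^2]$ is positive, then also

$$\sum_i(b_i^n-b_i^*)^2\le\frac2\lambda\exp(-\exp(n/C_m)),\qquad n\ge C_m.\tag{4.5}$$

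*Proof:* Run the warm algorithm successively with $\epsilon_j=\exp(-\exp(2^j))$, $j=0,1,\dots$. Let $b^n$ have the largest $W$ among the uniform portfolio and the outputs evaluated so far. Then $W(b^n)$ is nondecreasing.

In run $j$ we have $\Lambda=\ln m+2^j$. So the run, including the comparison of values, costs at most $A2^j$ evaluations, where $A=O(3^mm^4\ln m)$. If $A2^{j+1}\le n<A2^{j+2}$, then run $j$ is complete and $2^j>n/(4A)$. This gives (4.4) with $C_m=4A$.

For $b\in B$ we have $b^tX/\sum X_i\le1$, and the second derivative of the logarithm is at most $-1$ on $(0,1]$. Thus $W$ is $\lambda$-strongly concave on $B$, and $W^*-W(b)\ge(\lambda/2)\sum(b_i-b_i^*)^2$. This gives (4.5). □

## V. A Lower Bound on the Error

The form of (4.4) cannot be improved, even for bounded returns.

**Theorem 4 (Lower Bound):** There is an absolute constant $C$ with the following property. Let $m\ge2$ and $n\ge1$. For every algorithm, possibly randomized, that outputs a portfolio $b$ after at most $n$ evaluations, there is a market with all returns in $[1/2,3/2]$ in which

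$$W^*-W(b)\ge\exp(-Cn3^n)\tag{5.1}$$

with probability at least $4/5$.

*Proof:* Let $X_1=1+V$ and $X_2=\dots=X_m=1-V$, where $|V|\le1/2$. In terms of $t=2b_1-1\in[-1,1]$, the expected log return is $W(t)=E\ln(1+tV)$. We have $\alpha_1=1+(1-t)W'(t)$, and $\alpha_i=1-(1+t)W'(t)$ for $i\ge2$. So an evaluation reveals only $W(t)$ and $W'(t)$.

*Part 1:* We construct a family of markets indexed by polynomials. All integrals below are over $[-1/2,1/2]$. Let $d=2n+1$, and put

$$\omega(x)=(1-4x^2)^{d+1},\qquad\Omega(t)=\int\frac{\omega(x)\,dx}{(1+tx)^{d+1}} .$$

Restricting the integral to $|x|\le1/4$ shows that $\Omega(t)\ge2^{-d-2}$. For $P(t)=\sum_{j=0}^d\xi_jt^j$, define

$$\sigma_P(x)=\frac1{d!}\sum_{j=0}^d(-1)^{d+1+j}\,\xi_j\,\big(x^{d-j}\omega^{(d)}(x)\big)' .$$

The derivatives of $\omega$ of orders $0,\dots,d$ vanish at $\pm1/2$, and

$$\frac{\partial^d}{\partial x^d}\,\frac{x^{d-j}}{1+tx}=\frac{d!\,(-t)^j}{(1+tx)^{d+1}} .$$

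Integration by parts therefore gives

$$\int\sigma_P(x)\,dx=0,\qquad\int\ln(1+tx)\,\sigma_P(x)\,dx=tP(t)\Omega(t).$$

Cauchy's estimates on circles of radius one give $|\sigma_P|\le(d+2)10^{d+1}\sum|\xi_j|$.

Let $\kappa=10^{-d-4}/((d+1)(d+2))$, and call $\xi$ *admissible* if $\sum|\xi_j|\le10(d+1)$. For admissible $\xi$ we have $|\kappa\sigma_P|\le0.01$. So $1+x/2+\kappa\sigma_P(x)$ is a probability density. Taking it as the density of $V$ gives

$$W(t)=W_0(t)+\kappa\,tP(t)\Omega(t),\qquad W_0(t)=\int(1+x/2)\ln(1+tx)\,dx.\tag{5.2}$$

Here $W_0'(0)=1/24$, $W_0'(1)\le-1/24$, and $|W'-W_0'|\le0.01$. Thus $W'(0)\ge0.03$, and the maximum of $W$ is interior. Since $-1\le W''\le0$, we obtain

$$W^*-W(t)\ge W'(t)^2/2.\tag{5.3}$$

*Part 2:* Let the $\xi_j$ be independent standard normal variables. By Markov's inequality, $\xi$ is admissible with probability at least $0.9$. Answer all evaluations by (5.2), letting the algorithm act in some fixed way on answers that no market could produce. Fix its internal randomness. We may assume that it makes exactly $n$ evaluations, at $t_1,\dots,t_n$. Let $t_{n+1}$ be its output and put $t_0=0$. Define

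$$\delta_0=0.03,\qquad\delta_k=\frac{\kappa\,2^{-2d-2}}{10(n+1)}\prod_{j=0}^{k-1}(\delta_j/2)^2 .$$

Call $t_k$ *new* if $|t_k-t_j|>\delta_j/2$ for all $0\le j<k$. This event is determined by the first $k-1$ answers. Given those answers, $\xi$ is a standard normal vector conditioned to lie in an affine subspace.

Suppose that $t_k$ is new, and consider

$$R(t)=(t-t_k)\prod_{j=1}^{k-1}(t-t_j)^2 .$$

This polynomial has degree at most $d$, and its coefficient vector has length at most $2^d$. Adding it to $P$ leaves the earlier answers unchanged. It changes $W'(t_k)$ by an amount of absolute value

$$\kappa\,|t_k|\,\Omega(t_k)\prod_{j=1}^{k-1}(t_k-t_j)^2\ge2^d\cdot10(n+1)\delta_k .$$

So $W'(t_k)$ is conditionally normal with standard deviation at least $10(n+1)\delta_k$. The probability that $t_k$ is new and $|W'(t_k)|<\delta_k$ is therefore at most $1/(10(n+1))$.

With probability at least $0.8$, then, $\xi$ is admissible and $|W'(t_k)|\ge\delta_k$ for every new $t_k$, $1\le k\le n+1$. On this event the same inequality holds for all $k$, by induction. It holds for $k=0$. If $t_k$ is not new, then $|t_k-t_j|\le\delta_j/2$ for some $j<k$, and $|W''|\le1$ gives $|W'(t_k)|\ge\delta_j/2\ge\delta_k$.

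The numbers $a_k=\ln(2/\delta_k)$ satisfy $a_1=O(n)$ and $a_{k+1}=3a_k$ for $k\ge1$. By (5.3), the error of the output is at least $\delta_{n+1}^2/2\ge\exp(-Cn3^n)$. Averaging over the internal randomness shows that, for some fixed admissible $\xi$, this happens with probability at least $4/5$. □

## Conclusion

For each fixed $m\ge2$, the number of exact evaluations needed to find an $\epsilon$-optimal portfolio in every market is of order $\ln\ln(1/\epsilon)$ as $\epsilon\to0$. The portfolio produced by Theorem 2 also passes Cover's stopping test. The dependence on $m$ remains unsettled. We do not know whether the factor $3^m$ can be made polynomial without a second factor of $\Lambda$, or whether the work between evaluations can be made polynomial in $m$.
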